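\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\dd}{d_{\max}}
\newcommand{\val}{\mathrm{val}}

\title[Convergence of the BSOS-SPLD hierarchy]{A short proof of convergence for the BSOS-SPLD hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short, self-contained proof that the bounded degree SOS hierarchy of Jiao, Lee and Thao for separable plus lower degree (SPLD) polynomials converges to the global minimum.
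The original proof quotes the Krivine--Stengle certificate of positivity.
Ours quotes no Positivstellensatz, and proves that certificate along the way.
A single identity shows that a polynomial can be set equal to its best certified lower bound without making the constraints inconsistent.
Doing this for the objective, and then for each coordinate, produces a feasible point at which the bound is attained.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Lasserre \cite{Lasserre2001}, a standard way to minimize a polynomial globally has been to search for the largest lower bound that admits an algebraic certificate.
Here we are concerned with problems of the form
\begin{equation}\label{P}
\inf_{\bx\in\R^n}\ \{f_0(\bx)\colon 0\le f_i(\bx)\le 1,\ i=1,\ldots,m\},\tag{$\mathrm{P}$}
\end{equation}
where $f_0,\ldots,f_m$ are real polynomials.
For data with an SPLD structure, Jiao, Lee and Thao \cite{JLT} introduced a variant, called BSOS-SPLD, of the bounded degree sum-of-squares (SOS) hierarchy of Lasserre, Toh and Yang \cite{LTY}.
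Their main theorem \cite[Theorem~3.1]{JLT} says that its primal and dual values converge to the optimal value of \eqref{P}.

The difficulty of that theorem lies in a result of Krivine \cite{Krivine}, known in optimization as the Krivine--Stengle certificate.
Under Assumption~\ref{ass} below, it states that a polynomial positive on the feasible set is a nonnegative combination of products of the $f_i$ and $1-f_i$, $i=1,\ldots,m$.
This result is quoted in \cite{JLT}, as it is in \cite{LTY} and in the recent sequel \cite{YJL}.
Its known proofs follow four main routes.
\begin{itemize}
\item[(i)] (Maximal modules; Becker and Schwartz \cite{BS}, Marshall \cite[Section~5.4]{Marshall}.)
Zorn's lemma provides a maximal proper module, from which a ring homomorphism to $\R$ is built by Dedekind cuts.
This gives a certificate with a denominator, which is then removed by a descent argument.
\item[(ii)] (Pure states; Burgdorf, Scheiderer and Schweighofer \cite{BSS}.)
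The Eidelheit--Kakutani, Tychonoff and Krein--Milman theorems provide an extremal positive functional, which is then shown to be multiplicative.
\item[(iii)] (Lifting; Berr and W\"ormann \cite{BW}, Schweighofer \cite{Schweighofer}, Averkov \cite{Averkov}.)
New variables and a penalty term chosen by compactness move the question to a simplex, where P\'olya's theorem applies after homogenization.
A lifting to a box has recently led to degree bounds \cite{HVZ}.
\item[(iv)] (Quadratic modules; Schm\"udgen and Sch\"otz \cite{SS}.)
A binomial identity reduces the statement to Putinar's Positivstellensatz \cite{Putinar}.
\end{itemize}

\subsection*{Contributions}
The convergence theorem belongs to \cite{JLT} and the certificate to \cite{Krivine}. What we offer is a simpler proof.
\begin{itemize}
\item[(C1)] We prove the convergence theorem from the definitions, for arbitrary polynomial data and arbitrary fixed SOS degrees.
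The one substantial step is identity \eqref{key}, and the one fact used from analysis is the existence of suprema in $\R$.
Zorn's lemma, separation, compactness and polynomial approximation play no part.
\item[(C2)] The closest earlier argument is (i), and \eqref{key} is adapted from its descent step.
Our observation is that this step, performed modulo an ideal, also constructs a minimizer one coordinate at a time.
The rest of that argument can therefore be dropped; see Remark~\ref{compare}.
We do not know of an earlier proof along these lines.
\end{itemize}

\subsection*{Outline}
Section~\ref{sect:2} sets the notation.
Section~\ref{sect:3} contains two lemmas, the hierarchy and the proof of convergence.
Section~\ref{sect:4} comments on the scope of the method, and the routine weak duality inequalities are checked in the Appendix.

\section{Preliminaries}\label{sect:2}

Our notation follows \cite{JLT}.
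Let $\N=\{0,1,2,\ldots\}$ and $\bx=(x_1,\ldots,x_n)$ with $n\ge1$.
We write $\R[\bx]$ for the real polynomial ring, $\langle g_1,\ldots,g_\ell\rangle$ for the ideal generated by $g_1,\ldots,g_\ell$, and $\lceil\bx\rceil_d$ for the column vector of monomials of degree at most $d$.
The sums of squares of polynomials of degree at most $d$ form the cone $\Sigma[\bx]_d$.
The symbols $\lceil x_j\rceil_d$ and $\Sigma[x_j]_d$ have the same meaning in the single variable $x_j$.

A real vector $\by=(y_\ba)_{|\ba|\le 2d}$ defines a linear functional on the polynomials of degree at most $2d$ by
\[
L_\by\Big(\sum_\ba w_\ba\bx^\ba\Big):=\sum_\ba w_\ba y_\ba .
\]
We apply $L_\by$ to matrices entry by entry, so that $L_\by(\lceil\bx\rceil_d\lceil\bx\rceil_d^T)$ is the usual moment matrix.
Positive semidefiniteness is written $\succeq0$.
Optimal values are denoted by $\val(\cdot)$, with $\sup\emptyset=-\infty$.

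A polynomial is \emph{SPLD} if it equals $s+l$, where $s$ is a sum of univariate polynomials and $\deg l<\deg s$.
This structure motivates the hierarchy, but the proof does not require it.

\section{SPLD polynomial optimization}\label{sect:3}

Let $\K:=\{\bx\in\R^n\colon 0\le f_i(\bx)\le1,\ i=1,\ldots,m\}$ be the feasible set of \eqref{P}.
Throughout this section we work under the hypothesis of \cite[Theorem~3.1]{JLT}.

\begin{assumption}\label{ass}
The set $\K$ is nonempty and compact, and $1,f_1,\ldots,f_m$ generate $\R[\bx]$ as an $\R$-algebra.
\end{assumption}

For $\p,\q\in\N^m$, put
\[
h_{\p,\q}:=\prod_{i=1}^m f_i^{p_i}(1-f_i)^{q_i},
\]
and let $C$ be the set of finite nonnegative linear combinations of these products.
Then $C$ contains the nonnegative constants and is closed under addition and multiplication.
Its elements are nonnegative on $\K$.

\subsection{Fixing the value of a polynomial}

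The first lemma is the standard Archimedean property of $C$.

\begin{lemma}\label{bounded}
For every $w\in\R[\bx]$ there is $\lambda>0$ such that $\lambda\pm w\in C$.
\end{lemma}

\begin{proof}
The polynomials with this property form a vector space.
By Assumption~\ref{ass}, it therefore suffices to treat a product $w$ of factors from $\{f_1,\ldots,f_m\}$, including the empty product $1$.
For such $w$ we have $1+w\in C$.
Also $1-w\in C$, by induction on the number of factors, because $1-f_iw=(1-f_i)+f_i(1-w)$.
\end{proof}

\begin{definition}
An ideal $I\subseteq\R[\bx]$ is \emph{consistent} if $-1\notin C+I$.
\end{definition}

The set $C+I$ is closed under addition and under multiplication by elements of $C$.
In particular, if $I$ is consistent, then $C+I$ contains no negative constant.

\begin{lemma}\label{fix}
Let $I$ be a consistent ideal and let $g\in\R[\bx]$. Then
\[
t:=\sup\{\mu\in\R\colon g-\mu\in C+I\}
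\]
is finite, and the ideal $I+\langle g-t\rangle$ is consistent.
\end{lemma}

\begin{proof}
By Lemma~\ref{bounded}, $b\pm g\in C$ for some $b>0$, so $t\ge-b$.
If $g-\mu\in C+I$, then adding $b-g$ gives $b-\mu\in C+I$, so $\mu\le b$.
Thus $t$ is finite, and by its definition $u:=g-t$ satisfies
\begin{equation}\label{cut}
u+\epsilon\in C+I\quad\text{and}\quad u-\epsilon\notin C+I\qquad\text{for every }\epsilon>0.
\end{equation}

Suppose that $I+\langle u\rangle$ is not consistent, that is, $wu-1\in C+I$ for some $w\in\R[\bx]$.
Choose $\lambda>0$ with $\lambda\pm w\in C$, and let $\epsilon:=1/(3\lambda)$. Then
\begin{equation}\label{key}
\lambda(u-\epsilon)=(\lambda-w)(u+\epsilon)+\epsilon(\lambda+w)+(wu-1),
\end{equation}
since both sides equal $\lambda u-\frac13$.
Each of the three terms on the right lies in $C+I$.
Hence $u-\epsilon\in C+I$, contrary to \eqref{cut}.
\end{proof}

\subsection{Convergence of the BSOS-SPLD hierarchy}

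Fix $\bfd=(d_1,\ldots,d_n)\in\N^n$ and $r\in\N$.
For $k\in\N$, let $N_k$ be the set of pairs $(\p,\q)\in\N^m\times\N^m$ with $\sum_i(p_i+q_i)\le k$.
The relaxation of order $k$ in \cite{JLT} is
\begin{equation}\label{D}
\sup_{\substack{\mu\in\R,\ c_{\p,\q}\ge0,\\ \sigma\in\Sigma[\bx]_r,\ \sigma_j\in\Sigma[x_j]_{d_j}}}
\bigg\{\mu\colon f_0-\sum_{(\p,\q)\in N_k}c_{\p,\q}h_{\p,\q}-\mu=\sigma+\sum_{j=1}^n\sigma_j\bigg\},
\tag{$\mathrm{D}_k^{\bfd,r}$}
\end{equation}
and its dual is
\begin{equation}\label{M}
\begin{aligned}
\inf_{\by}\quad& L_\by(f_0)\\
\text{s.t.}\quad& L_\by(h_{\p,\q})\ge0,\quad(\p,\q)\in N_k,\\
& L_\by(\lceil x_j\rceil_{d_j}\lceil x_j\rceil_{d_j}^T)\succeq0,\quad j=1,\ldots,n,\\
& L_\by(\lceil\bx\rceil_r\lceil\bx\rceil_r^T)\succeq0,\quad L_\by(1)=1.
\end{aligned}
\tag{$\widetilde{\mathrm{D}}_k^{\bfd,r}$}
\end{equation}
Here $\by=(y_\ba)_{|\ba|\le2\dd}$, where $2\dd$ bounds the degrees of all polynomials occurring in \eqref{M}.\footnote{In particular, $\dd\ge\max\{r,d_1,\ldots,d_n\}$, so that the moment matrices are defined. This is used tacitly in the proof in \cite{JLT} and is stated explicitly in \cite{YJL}.}

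\begin{theorem}[{\cite[Theorem~3.1]{JLT}}]\label{main}
Under Assumption~\ref{ass}, for any fixed $\bfd\in\N^n$ and $r\in\N$,
\begin{equation}\label{weak}
\val\eqref{D}\le\val\eqref{M}\le\val\eqref{P}\qquad\text{for all }k\in\N,
\end{equation}
and
\[
\lim_{k\to\infty}\val\eqref{D}=\lim_{k\to\infty}\val\eqref{M}=\val\eqref{P}.
\]
\end{theorem}

\begin{proof}
The inequalities \eqref{weak} are weak duality; see the Appendix.

Since $\K\ne\emptyset$, the zero ideal is consistent.
Starting from it, apply Lemma~\ref{fix} to $f_0,x_1,\ldots,x_n$ in turn, each time with the ideal just obtained.
This yields the number
\[
t=\sup\{\mu\in\R\colon f_0-\mu\in C\}
\]
and a point $\overline\bx\in\R^n$ such that the ideal
\[
J:=\langle f_0-t,\ x_1-\overline x_1,\ \ldots,\ x_n-\overline x_n\rangle
\]
is consistent.
Every polynomial $w$ is congruent modulo $J$ to the constant $w(\overline\bx)$.
So if $w\in C+J$, then $w(\overline\bx)\in C+J$, and therefore $w(\overline\bx)\ge0$.
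Taking $w=f_i$ and $w=1-f_i$ for $i=1,\ldots,m$ shows that $\overline\bx\in\K$.
Taking $w=t-f_0$ then gives
\begin{equation}\label{exact}
t\ge f_0(\overline\bx)\ge\val\eqref{P}.
\end{equation}

Now let $\mu<\val\eqref{P}$.
Then $\mu<t$, so $f_0-\mu\in C$.
A representation of $f_0-\mu$ in $C$ involves finitely many $h_{\p,\q}$.
With $\sigma=\sigma_1=\cdots=\sigma_n=0$, it is thus feasible for \eqref{D} for all large $k$, and $\val\eqref{D}\ge\mu$ for these $k$.
Together with \eqref{weak}, this proves both limits.
\end{proof}

\begin{remark}[The Krivine--Stengle certificate]
If $f_0>0$ on $\K$, then \eqref{exact} gives $t\ge f_0(\overline\bx)>0$, and so $f_0\in C$.
The certificate quoted as \cite[Lemma~3.1]{JLT} is therefore a consequence of the proof above.
\end{remark}

\begin{remark}[Comparison with the proof by maximal modules \cite{BS,Marshall}]\label{compare}
After Lemma~\ref{bounded}, that proof has four steps.
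One takes a maximal $C$-module $Q$ avoiding $-1$, and one proves that $Q\cup-Q=\R[\bx]$.
Next, one verifies that the cuts determined by $Q$ define an additive and multiplicative map to $\R$.
Finally, from the resulting relation $wf_0-1\in C$ with $w\in C$, one removes $w$ by repeatedly improving a certified lower bound for $f_0$.

We keep only one improvement step, namely \eqref{key}, in a form that allows any multiplier $w\in\R[\bx]$.
This is what lets us adjoin \emph{equations}.
After $n+1$ of them every polynomial is congruent to a constant, so there is no maximal object to choose and no homomorphism to construct.
Since the equation $f_0=t$ is adjoined first, no denominator remains to be removed.
\end{remark}

\section{Conclusions and further remarks}\label{sect:4}

We have derived the convergence of the BSOS-SPLD hierarchy, together with the certificate behind it, from $n+1$ applications of Lemma~\ref{fix}.
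The certificates obtained have no SOS part.
Hence the same argument gives convergence of the bounds in \cite{LTY} and \cite{YJL}, whose relaxations also admit such certificates.

The longer routes give information that Theorem~\ref{main} does not ask for and that our proof does not supply.
Routes (i) and (ii) apply to rings that are not finitely generated, whereas our construction stops because there are only $n$ coordinates.
Route (iii) is effective, whereas we obtain no bound on the order $k$ needed for a given accuracy; see \cite{HVZ} for such bounds.

\section*{Appendix}

\begin{proof}[Proof of \eqref{weak}]
For $\bx\in\K$, take $y_\ba:=\bx^\ba$.
Then $L_\by$ is evaluation at $\bx$, so $\by$ is feasible for \eqref{M} with objective value $f_0(\bx)$.
This gives the second inequality.

Next, let $\by$ be any feasible point of \eqref{M}.
For every coefficient vector $\bz$,
\[
L_\by\big((\bz^T\lceil\bx\rceil_r)^2\big)=\bz^TL_\by(\lceil\bx\rceil_r\lceil\bx\rceil_r^T)\,\bz\ge0.
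\]
Thus $L_\by$ is nonnegative on $\Sigma[\bx]_r$, and likewise on each $\Sigma[x_j]_{d_j}$.
Applying $L_\by$ to the equation in \eqref{D} gives $L_\by(f_0)-\mu\ge0$ at every feasible point of \eqref{D}.
This gives the first inequality.
\end{proof}

\end{document}
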